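\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\proof{\noindent{\em Proof}}
\def\qed{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Monotone bargaining of $n$ players on intervals is Nash-solvable\\
for continuous utilities and full observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n \geq 2$ players owns one divisible good and chooses a non-decreasing
mapping $x_i : [0,1]^{n-1} \rightarrow [0,1]$, which says how much he gives in
return for the amounts given by all the others. A {\em deal} is a solution of the
equations $a_i = x_i(a_{-i})$, and the least deal is carried out.
Gurvich and Koshevoy proved that such bargaining is Nash-solvable for two players
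with finitely many items, and that a cyclic three-person version is not.
We prove that the above game has a Nash equilibrium in pure strategies for every
$n$ and all continuous utility functions. The utilities need not be concave or monotone.
With finitely many items and $n \geq 3$ an equilibrium may fail to exist, but an
equilibrium up to one item in each coordinate always exists and can be found in
time polynomial in the size of the utility table.
For $n \geq 3$ we also classify the networks that prescribe whose amounts a player
may respond to. With divisible goods, an equilibrium exists for all continuous
utilities if and only if the network is complete, and $\eps$-equilibria exist for
all continuous utilities and all $\eps > 0$ if and only if it is $2$-connected.
\end{abstract}

\section{Introduction}
\label{s1}

\subsection{Main results}

Let $I = \{1, \ldots, n\}$, $n \geq 2$, be a set of players. Player $i$ has a
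linearly ordered set $A_i$ of possible offers. It is either the interval $[0,1]$
(a {\em divisible good}) or a finite set ({\em indivisible items}). The set of
outcomes $O = A_1 \times \cdots \times A_n$ is ordered coordinatewise, and $a_{-i}$
denotes $a \in O$ without its $i$th coordinate.

A {\em strategy} of player $i$ is a non-decreasing mapping
$x_i : \prod_{j \neq i} A_j \rightarrow A_i$. A profile $x = (x_1, \ldots, x_n)$
maps $O$ to itself by $x(a) = (x_i(a_{-i}))_{i \in I}$, and the fixed points of
this mapping are called {\em deals}. By Tarski's theorem \cite{Tar55}, there is a
least deal $g(x)$, and
\begin{equation}
\label{e-tar}
x(c) \leq c \;\; \Longrightarrow \;\; g(x) \leq c .
\end{equation}
We call $g$ the {\em monotone bargaining game form}. Given utility functions
$u_i : O \rightarrow \R$, a profile $x$ is an {\em $\eps$-Nash equilibrium}
($\eps$-NE) of the game $(g,u)$ if $u_i(g(x_i', x_{-i})) \leq u_i(g(x)) + \eps$ for
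all $i$ and $x_i'$. It is a NE if this holds with $\eps = 0$. All strategies in this
paper are pure. A game form is {\em Nash-solvable} (NS) if a NE exists for all
continuous $u$. For finite $O$, continuity is no restriction.

For two players with finitely many items this is the model of Gurvich and Koshevoy
\cite{GK17}. They proved that it is NS, however a deal is selected for each
profile. Gurvich and Naumova \cite{GN21} later gave a polynomial algorithm for its
lexicographically safe equilibria. Both papers rest on the equivalence of
Nash-solvability and tightness \cite{Gur75, Gur88}, which holds only for two players.
The last section of \cite{GK17} considers three players, each responding to his
predecessor in a cycle, and gives a game without a NE.

We show that there are two separate obstacles, indivisibility and restricted
observation, and that once both are removed the number of players does not matter.
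Our main result is Theorem \ref{t1}:

\medskip
\noindent
{\em If all goods are divisible and each player may respond to all the others, then
$(g,u)$ has a NE for every $n \geq 2$ and all continuous $u_1, \ldots, u_n$.}
\medskip

The exact equilibrium is obtained for the least deal. For each $\eps > 0$ we also
obtain one profile that is an $\eps$-NE under every rule of selecting a deal.

For indivisible items and arbitrary utilities, Theorem \ref{t2} gives an equilibrium
{\em up to one item}: the advantage of any deviation disappears after the two
compared outcomes are suitably changed by at most one item in each coordinate.
It is found in $O(n |O|^2)$ operations. For $n \geq 3$ an exact NE may not exist.

Finally, let $n \geq 3$ and let $H$ be a digraph on $I$ without loops, called the
{\em network}. Player $j$ {\em observes} $k$ if $(k,j)$ is an arc. In the
{\em $H$-game}, $x_j$ may depend only on the offers of the players that $j$ observes,
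and the least deal is carried out. The complete digraph gives the game defined above,
and the directed triangle gives the three-person strategies of \cite{GK17}.
Call $H$ {\em $2$-connected} if for any three distinct players $i,k,p$ there is a
directed path from $i$ to $k$ that avoids $p$.

All distances are taken in the maximum norm. Put
$Z_m = \{0, \frac1m, \frac2m, \ldots, 1\}$. Let $\eps_m(H)$ be the infimum of
all $\eps$ such that the $H$-game with $A_1 = \cdots = A_n = Z_m$ has an $\eps$-NE
for all $1$-Lipschitz utilities on $[0,1]^n$. Theorem \ref{t3} gives the following
classification, in which $n$ is fixed and $m$ grows.

\begin{center}
\begin{tabular}{l||l|c}
network $H$ & divisible goods, continuous utilities & $\eps_m(H)$ \\ \hline
complete & a NE always exists & $\Theta(m^{-1})$ \\
$2$-connected, not complete & $\eps$-NE exist for all $\eps>0$, a NE may not & $\Theta(m^{-1/2})$ \\
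not $2$-connected & even an $\eps$-NE may not exist & $\Theta(1)$
\end{tabular}
\end{center}

\noindent
The directed triangle belongs to the last row, so divisibility alone does not make
the cyclic game solvable.

In Section \ref{s2} we construct strategies from a monotone curve of outcomes.
In Section \ref{s3} we find a suitable curve by a topological argument, which takes
the place of tightness, and prove Theorems \ref{t1} and \ref{t2}.
Section \ref{s4} treats $2$-connected networks. Section \ref{s5} contains the
counterexamples and completes the classification.

\subsection{Examples}

Let $n = 3$, let the goods be divisible, and put
$$u_1 = -|a_1 - a_2|, \qquad u_2 = -|a_2 - a_3|, \qquad u_3 = |a_3 - a_1|.$$
If the players simply name their amounts, there is no pure equilibrium: the first two
players are content only when $a_1 = a_2 = a_3$, and then the third moves away. In the
bargaining game, let every player offer the maximum of the other two amounts. The
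least deal is $(0,0,0)$. After any deviation the least deal has the form $(t,t,t)$
and still gives $0$ to the deviator. Hence this profile is a NE.

For a public good, take $u_i = a_1 + \cdots + a_n - n a_i^2$. Naming the amounts
leads to $a_i = \frac{1}{2n}$. In the bargaining game, let every player offer
$\min\{\frac12, \mu^2 + \frac14\}$, where $\mu$ is the smallest amount given by the
others. The only deal is $(\frac12, \ldots, \frac12)$. It maximizes the total utility
and gives $\frac n4$ to each player. If one player insists on $t < \frac12$, the
others give $t^2 + \frac14$, and he gets $t - t^2 + \frac{n-1}{4} < \frac n4$. Insisting
on $t > \frac12$ does not move the others and does not pay either.

\subsection{Interpretation}

A strategy is a binding conditional pledge, for example, to reduce emissions or
tariffs by an amount that depends on the reductions made by other countries.
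Monotonicity means that nobody answers a larger offer with a smaller one. It
guarantees that simultaneous pledges can be honored together. The least deal asks
nobody for more than the pledges force.

Such mechanisms have been studied for particular kinds of preferences.
Heitzig \cite{Hei25} showed that, in a class of public goods games, the strong
equilibrium outcomes of conditional commitments form the core. Gudmundsson and
Hougaard \cite{GH25} analyzed monotone reaction functions in symmetric investment
games. For arbitrary finite games they proved existence of an equilibrium in
{\em unrestricted} reaction functions, by letting the players move in sequence.
The resulting functions are not monotone in general, and a profile of unrestricted
functions may have no deal. In Theorem \ref{t1} a deal always exists, the rules treat
all players alike, and the utilities are only assumed continuous.

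\section{Main properties of $n$-person monotone bargaining}
\label{s2}

Fix a profile $x$. For $t \in A_i$, let $c^i(t)$ be the least deal when $x_i$ is
replaced by the constant $t$. It is enough to consider such deviations.

\begin{proposition}
\label{p1}
The mapping $t \mapsto c^i(t)$ is non-decreasing. If $a = g(x_i', x_{-i})$ for some
strategy $x_i'$, possibly $x_i' = x_i$, then $a = c^i(a_i)$.
\end{proposition}

\proof.
For $t \leq t'$, apply (\ref{e-tar}) to the profile with the constant $t$ and to the
point $c^i(t')$. This proves the first claim. For the second, $a$ is a deal of the
profile with the constant $a_i$, so $c = c^i(a_i) \leq a$. Then
$x_i'(c_{-i}) \leq x_i'(a_{-i}) = a_i = c_i$, and (\ref{e-tar}) applied to
$(x_i', x_{-i})$ gives $a \leq c$.
\qed

All deals that can appear after a deviation of player $i$, least or not, lie in
$$D_i(x) = \{a \in O \mid a_j = x_j(a_{-j}) \mbox{ for all } j \neq i\}.$$

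In the rest of this section, $O$ is a box $B = [0,m_1] \times \cdots \times [0,m_n]$
with positive integers $m_i$, and $L = m_1 + \cdots + m_n$. A {\em schedule} is a
non-decreasing mapping $\gamma : [0,L] \rightarrow B$ such that
$\gamma_1(s) + \cdots + \gamma_n(s) = s$. It is $1$-Lipschitz and joins $0$ to
$(m_1, \ldots, m_n)$. Player $i$ is {\em active} at time $s$ if $\gamma_i$ is
non-constant on every neighborhood of $s$ in $[0,L]$.

Mark a time $s_0$ and put $o = \gamma(s_0)$. For each player $j$, define two
functions of $a_{-j}$,
$$\alpha_j = \max\{s \leq s_0 \mid \gamma_{-j}(s) \leq a_{-j}\}, \qquad
\beta_j = \min\{s \geq s_0 \mid \gamma_{-j}(s) \geq a_{-j}\},$$
and the strategy
\begin{equation}
\label{e-x}
x_j(a_{-j}) =
\begin{cases}
\gamma_j(\alpha_j) & \mbox{if } \alpha_j < s_0, \\
\gamma_j(\beta_j) & \mbox{if } \alpha_j = s_0 .
\end{cases}
\end{equation}
Thus, if somebody gives less than in $o$, player $j$ follows the one who lags most
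on the schedule. Otherwise he follows the one who is furthest ahead. Since $\alpha_j$
and $\beta_j$ are non-decreasing and $\alpha_j \leq s_0 \leq \beta_j$, the mapping
$x_j$ is non-decreasing and $x_j \geq \gamma_j(\alpha_j)$.

The following conditions say that the players move one at a time.
\begin{itemize}
\item[$(-)$] For every $s < s_0$ there is $s' \in (s, s_0]$ such that only one
coordinate of $\gamma$ changes on $[s,s']$.
\item[$(+)$] For every $s > s_0$ there is $s' \in [s_0, s)$ such that only one
coordinate of $\gamma$ changes on $[s',s]$.
\end{itemize}
Put $P_i = \{o\} \cup \{\gamma(s) \mid i \mbox{ is active at } s\}$.

\begin{proposition}
\label{p2}
Let $x$ be given by (\ref{e-x}). If $(-)$ holds, then $g(x) = o$ and
$c^i(t) \in P_i$ for all $i$ and $t$. If $(+)$ holds too, then $o$ is the only deal
and $D_i(x) \subseteq P_i$ for all $i$.
\end{proposition}

\proof.
At $o$ we have $\alpha_j = \beta_j = s_0$ for all $j$, so $o$ is a deal.

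Let $a \in D_i(x)$ and $a \not\geq o$. Then
$s = \max\{\sigma \leq s_0 \mid \gamma(\sigma) \leq a\}$ is less than $s_0$. Take $s'$
from $(-)$, and let $j$ be the player who moves on $[s,s']$. By the maximality of $s$,
we have $\gamma_j(\sigma) > a_j$ for all $\sigma \in (s,s']$, and so $a_j = \gamma_j(s)$.
Also $\alpha_j \geq s'$, whence $x_j(a_{-j}) \geq \gamma_j(s') > a_j$. Therefore $j = i$.
Now $\gamma_i(\sigma) > a_i$ for all $\sigma > s$, so $\alpha_k = s$ for every
$k \neq i$. We conclude that $a = \gamma(s) \in P_i$. The player $j$ was determined by
$a$ alone, while a deal lies in $D_i(x)$ for every $i$. So $a$ is not a deal, and
$g(x) = o$.

Next, let $a = c^i(t) \geq o$, and let $s \geq s_0$ be the first time with
$\gamma_i(s) = t$. For $j \neq i$ we have $\alpha_j = s_0$ and $\beta_j \geq s$ at $a$.
Hence $a \geq \gamma(s)$. On the other hand, at the point $\gamma(s)$ we have
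$\alpha_j = s_0$ and $\beta_j \leq s$, so $x_j(\gamma_{-j}(s)) \leq \gamma_j(s)$.
By (\ref{e-tar}), $a \leq \gamma(s)$. Thus $a = \gamma(s)$, and by the choice of $s$
either $s = s_0$ or $i$ is active at $s$. This proves the first statement.

Finally, assume $(+)$, and let $a \in D_i(x)$, $a \geq o$, $a \neq o$. Then
$s = \min\{\sigma \geq s_0 \mid \gamma(\sigma) \geq a\}$ exceeds $s_0$. Take $s'$ from
$(+)$, and let $j$ be the player who moves on $[s',s]$. By the minimality of $s$, we have
$\gamma_j(\sigma) < a_j$ for all $\sigma \in [s',s)$, and so $a_j = \gamma_j(s)$. Also
$\beta_j \leq s'$, whence $x_j(a_{-j}) < a_j$. Therefore $j = i$, $\beta_k = s$ for every
$k \neq i$, and $a = \gamma(s) \in P_i$. As before, $a$ is not a deal.
\qed

So we need a schedule with a point $o$ that every player likes at least as much as
each point at which he himself is active. His utility at the other points is irrelevant.

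\section{Greedy schedules and Nash-solvability}
\label{s3}

\subsection{Existence of a greedy schedule}

Give each player a target utility, and at every moment let the player who is worst
off relative to his target raise his offer. For two players and a win-lose game, this is
the greedy walk used in \cite{GK17} to prove tightness. The walk usually leaves the box
through a facet. We tune the targets so that it arrives at the top corner instead.

We use the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma \cite{KKM29}: if
$C_1, \ldots, C_n$ are closed subsets of a simplex with vertices indexed by $I$, and for
each non-empty $S \subseteq I$ the face spanned by $S$ lies in $\bigcup_{i \in S} C_i$,
then all $C_i$ have a common point.

\begin{proposition}
\label{p3}
For any continuous $u_1, \ldots, u_n : B \rightarrow \R$ there are a schedule $\gamma$
and numbers $v_1, \ldots, v_n$ such that the function
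$h(s) = \min_{j} \, (u_j(\gamma(s)) - v_j)$ has maximum $0$, and
\begin{equation}
\label{e-greedy}
u_i(\gamma(s)) - v_i = h(s) \quad \mbox{whenever $i$ is active at $s$.}
\end{equation}
\end{proposition}

\proof.
After a common affine rescaling we may assume $0 \leq u_i \leq 1$. Extend $u_i$ to
$\R^n_+$ by replacing each $a_j$ with $\min\{a_j, m_j\}$. Let
$\Theta = \{\theta \in \R^n_+ \mid \sum_i \theta_i = 2n\}$, and put
$$d_i(a, \theta) = u_i(a) - \theta_i - \min_j \, (u_j(a) - \theta_j) \geq 0 .$$
Fix a positive integer $N$ and define the weights
$$w_i(a,\theta) = \frac{\max\{0,\, 1 - N d_i(a,\theta)\}}
{\sum_j \max\{0,\, 1 - N d_j(a,\theta)\}} .$$
The denominator is at least $1$, because some $d_j$ vanishes. So the weights are
continuous and sum to $1$. Consider the walk
$$a^0 = 0, \qquad a^{k+1} = a^k + \frac1N \, w(a^k, \theta), \qquad k = 0, \ldots, LN - 1 .$$
Its endpoint $F(\theta) = a^{LN}$ is continuous in $\theta$, and $\sum_i F_i(\theta) = L$.

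Suppose that $\theta_i = 0$. Some $\theta_j$ is at least $2$, so
$d_i(a,\theta) \geq u_i(a) - u_j(a) + \theta_j \geq 1$ for all $a$. Then player $i$ never
moves, and $F_i(\theta) = 0$. Consequently, if $\theta$ vanishes outside $S$, then
$\sum_{i \in S} F_i(\theta) = L \geq \sum_{i \in S} m_i$. Thus the closed sets
$C_i = \{\theta \in \Theta \mid F_i(\theta) \geq m_i\}$ satisfy the KKM condition.
At a common point $\theta^N$ we have $F(\theta^N) = (m_1, \ldots, m_n)$, since both sides
have the same sum. The corresponding walk is non-decreasing, so it stays in $B$.
Linear interpolation gives a schedule $\gamma^N$ with $\gamma^N(k/N) = a^k$.

By compactness of $\Theta$ and the Arzel\`a--Ascoli theorem, along a subsequence
$\theta^N \rightarrow \theta$ and $\gamma^N \rightarrow \gamma$ uniformly, where $\gamma$
is a schedule. Suppose that $d_i(\gamma(s), \theta) > 0$. Then there is a neighborhood
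$U$ of $s$ such that $d_i(\gamma^N(\sigma), \theta^N) > 1/N$ for all $\sigma \in U$ and all
large $N$ in the subsequence. For such $N$, player $i$ does not move in any step that
begins in $U$. Hence $\gamma_i^N$ is eventually constant on a fixed smaller neighborhood
of $s$, and so is $\gamma_i$. Therefore $d_i(\gamma(s), \theta) = 0$ whenever $i$ is active
at $s$. It remains to put
$v_i = \theta_i + \max_s \min_j \, (u_j(\gamma(s)) - \theta_j)$.
\qed

If $h(s_0) = 0$, then $o = \gamma(s_0)$ gives every player at least $v_i$, while by
(\ref{e-greedy}) he gets at most $v_i$ whenever he is active. This is the required
inequality. However, several players may move at once, so the schedule has to be
adjusted before Proposition \ref{p2} applies.

\subsection{Divisible goods}

\begin{theorem}
\label{t1}
Let $n \geq 2$ and $A_1 = \cdots = A_n = [0,1]$, let every player observe all the others,
and let $u_1, \ldots, u_n$ be continuous. Then the game $(g,u)$ has a NE in pure strategies.

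Moreover, for every $\eps > 0$ there is a profile $x$ with a unique deal $o$ such that
$u_i(a) \leq u_i(o) + \eps$ for all $i$ and all $a \in D_i(x)$. This profile is an
$\eps$-NE under every rule of selecting a deal.
\end{theorem}

\proof.
Take $\gamma$, $v$ and $h$ from Proposition \ref{p3}. Let $s_0$ be the {\em first} time at
which $h$ vanishes, and $o = \gamma(s_0)$. Then $u_i(o) \geq v_i$ for all $i$, and
$h < 0$ on $[0, s_0)$.

To {\em serialize} an interval $[s,s']$ means to replace $\gamma$ on it by the path from
$\gamma(s)$ to $\gamma(s')$ that raises the coordinates $1, \ldots, n$ one after another
at unit speed. The old and new paths lie in a box of diameter at most $s' - s$.
If player $i$ moves on the new path, then $\gamma_i(s) < \gamma_i(s')$, so he was active
at some time $\sigma \in [s,s']$. At that time his utility was $v_i + h(\sigma)$.

If $s_0 > 0$, choose $0 = t_0 < t_1 < \cdots$ tending to $s_0$. For each $k$ there is
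$\eta_k > 0$ with $h \leq -\eta_k$ on $[t_k, t_{k+1}]$. Choose $\delta_k > 0$ such that
every $u_i$ varies by at most $\eta_k$ on sets of diameter at most $\delta_k$. Cut
$[t_k, t_{k+1}]$ into finitely many pieces of length at most $\delta_k$ and serialize each
of them. By the preceding paragraph, $u_i \leq v_i$ throughout every new piece on which
$i$ moves. Leave $\gamma$ unchanged on $[s_0, n]$.

The new schedule satisfies $(-)$. If $i$ is active on it at $s < s_0$, then he moves on
a piece containing $s$, and so $u_i(\gamma(s)) \leq v_i$. If he is active at $s > s_0$,
the same inequality follows from (\ref{e-greedy}). Thus $u_i \leq u_i(o)$ on $P_i$.
By Propositions \ref{p1} and \ref{p2}, the profile (\ref{e-x}) is a NE.

For the second statement, choose $\delta > 0$ such that every $u_i$ varies by at most
$\eps$ on sets of diameter at most $\delta$. Cut the original schedule into finitely many
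pieces of length at most $\delta$, with a cut at $s_0$, and serialize them all. Now both
$(-)$ and $(+)$ hold, and $u_i \leq u_i(o) + \eps$ on $P_i$. Apply Proposition \ref{p2}.
\qed

\subsection{Indivisible items}

Let $A_i = \{0, 1, \ldots, m_i\}$, $m_i \geq 1$, and let the utilities be arbitrary. Denote
by $u_i^-(a)$ and $u_i^+(a)$ the minimum and the maximum of $u_i$ over the outcomes that
differ from $a$ by at most one item in each coordinate. A {\em lattice path} is a sequence
$0 = p^0, p^1, \ldots, p^L = (m_1, \ldots, m_n)$ in which each step raises one coordinate
by $1$. We say that player $i$ {\em makes step $\ell$} if $p^\ell_i > p^{\ell-1}_i$.

\begin{proposition}
\label{p4}
There are a lattice path and a vertex $o$ of it such that $u_i^-(p) \leq u_i^+(o)$ whenever
$p$ is an end of a step made by player $i$.
\end{proposition}

\proof.
Extend each $u_i$ to the box $B$ by multilinear interpolation on the unit cubes. The
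extension is continuous, and its value at any point of a unit cube is a convex combination
of its values at the vertices of this cube. Take $\gamma$, $v$ and $h$ from
Proposition \ref{p3}, and a time $s_0$ with $h(s_0) = 0$.

For $i \in I$ and $t \in \{1, \ldots, m_i\}$, let $s(i,t)$ be the first time at which
$\gamma_i = t$. Player $i$ is active at this time. Sort the pairs $(i,t)$ by $s(i,t)$,
breaking ties arbitrarily, and let the pair $(i,t)$ raise coordinate $i$ from $t-1$ to $t$.
This gives a lattice path.

Let $p$ be an end of the step $(i,t)$, and $s = s(i,t)$. At $p$, all steps with times less
than $s$ have been made, and none with time greater than $s$. So
$p_j \leq \gamma_j(s) \leq p_j + 1$ for all $j$. Hence $p$ and $\gamma(s)$ lie in a common
unit cube, and $u_i^-(p) \leq u_i(\gamma(s)) \leq v_i$. The vertex $o$ reached after all
steps with times at most $s_0$ has $o_j = \lfloor \gamma_j(s_0) \rfloor$. Therefore
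$u_i^+(o) \geq u_i(\gamma(s_0)) \geq v_i$.
\qed

\begin{theorem}
\label{t2}
Let $n \geq 2$, let all $A_i$ be finite, and let every player observe all the others.
For arbitrary utilities there is a profile $x$ with a unique deal $o$ such that
$$u_i^-(a) \leq u_i^+(o) \quad \mbox{for all } i \in I \mbox{ and } a \in D_i(x).$$
It is described by a lattice path with a marked vertex, which can be found in
$O(n|O|^2)$ operations.
\end{theorem}

\proof.
Interpolate the path of Proposition \ref{p4} linearly and mark $o$. This schedule satisfies
$(-)$ and $(+)$. At integer points $a_{-j}$, the times $\alpha_j$ and $\beta_j$ are integers.
So (\ref{e-x}) restricts to a profile of the finite game. By Proposition \ref{p2}, its only
deal is $o$, and every other point of $D_i(x)$ is an end of a step made by $i$. The inequality
follows.

All values $u_i^-$ and $u_i^+$ are computed in $O(n|O|^2)$ operations. For each candidate
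$o \in O$, keep only those unit steps in each direction $i$ both of whose ends $p$ satisfy
$u_i^-(p) \leq u_i^+(o)$. Then search for increasing paths from $0$ to $o$ and from $o$ to the
top corner. This takes $O(n|O|)$ operations per candidate, and some candidate succeeds by
Proposition \ref{p4}.
\qed

\section{Bargaining in $2$-connected networks}
\label{s4}

If a player does not observe a deviator, the others can inform him by small changes of their
offers. However, a deviator can also send false signals of this kind, or fail to pass on true
ones. We show that $2$-connectivity protects against both. The same condition plays a similar
role in the folk theorem of Renault and Tomala \cite{RT98} for repeated games on networks.
Here each player has only one number with which to act and to signal, and he must choose it
monotonically.

Let $\omega(\delta)$ be the largest value of $|u_i(a) - u_i(b)|$ over all $i$ and all
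$a, b \in [0,1]^n$ at distance at most $\delta$.

\begin{proposition}
\label{p5}
Let $n \geq 3$, let $H$ be $2$-connected, and let $u$ be continuous on $[0,1]^n$. Let
$K \geq n$ and $m \geq K^2$ be integers. If all $A_i$ equal $Z_m$, or all equal $[0,1]$,
then the $H$-game has a $4\omega(2n/K)$-NE.
\end{proposition}

\proof.
Apply Proposition \ref{p4} to the restriction of $u$ to $Z_K^n$. We obtain a path
$p^0, \ldots, p^T$ with $T = nK \leq m$ steps of length $1/K$, and an index $R$, such that
\begin{equation}
\label{e-path}
u_i(p^f) \leq u_i(p^R) + 2\omega(1/K) \quad
\mbox{if $f = R$ or $p^f$ is an end of a step made by $i$.}
\end{equation}
Define the points $q^0, \ldots, q^T \in Z_m^n$ by
$$q_j^\ell = \frac{\lfloor (m-T) \, p_j^\ell \rfloor + \ell}{m} .$$
Every coordinate of $q^\ell$ increases strictly from $0$ to $1$ with $\ell$, and
\begin{equation}
\label{e-close}
\|q^\ell - p^\ell\| \leq \frac{T+1}{m} \leq \frac{n+1}{K} .
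\end{equation}

{\em The strategies.} The {\em rank} of player $k$ at an outcome $a$ is
$r_k = \max\{\ell \mid q_k^\ell \leq a_k\}$. Player $k$ {\em certifies} step $\ell$ if
$r_k \geq \ell$, with one exception: he does not certify it when
$$\ell > R, \qquad \ell \equiv k \pmod n, \qquad
\mbox{and $k$ makes none of the steps } \ell, \ldots, r_k .$$
Player $j$ {\em accepts} step $\ell$ if some player whom he observes certifies it, or if
$\ell \leq R$ and $j$ makes this step himself. Put $x_j(a_{-j}) = q_j^r$, where $r \leq T$
is the largest number such that $j$ accepts all the steps $1, \ldots, r$. This mapping is
non-decreasing and depends only on the observed offers.

We will repeatedly use the following observation. If $a_j = x_j(a_{-j})$,
$r_j \geq \ell - 1$, and $j$ accepts step $\ell$, then $r_j \geq \ell$. In this way rank $\ell$
spreads along the directed paths of $H$ through the players who certify step $\ell$.

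{\em The least deal.} The point $q^R$ is a deal, since everybody observes somebody. At any
deal, all ranks are at least $\ell$ for each $\ell \leq R$, by induction on $\ell$. Indeed,
the player who makes step $\ell$ accepts it, and rank $\ell$ spreads from him to everybody,
because $H$ is strongly connected. Hence $g(x) = q^R$.

{\em Deviations.} Let $a = c^i(t)$, and let $r$ be the rank of $i$ at $a$. Note that
$a_j = q_j^{r_j}$ for $j \neq i$. We will find an index $f$ to which (\ref{e-path}) applies
and such that
\begin{equation}
\label{e-rank}
p_i^f = p_i^r \quad \mbox{and} \quad f \leq r_j \leq f + n - 1 \;\; \mbox{for all } j \neq i .
\end{equation}

Suppose first that $r < R$. Let $f$ be the largest index in $[r,R]$ such that $i$ makes none
of the steps $r+1, \ldots, f$. Then $f = R$ or $i$ makes step $f+1$. By induction on
$\ell \leq f$, all players other than $i$ have rank at least $\ell$. For $\ell \leq r$ this
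rank spreads from $i$. For $r < \ell \leq f$ it spreads from the player who makes step $\ell$,
along paths that avoid $i$. On the other hand, at the point $(t, q^f_{-i})$ no player
$j \neq i$ accepts step $f+1$. By (\ref{e-tar}), $a \leq (t, q^f_{-i})$. So $r_j = f$ for all
$j \neq i$.

Suppose now that $r \geq R$. Let $f$ be the smallest index in $[R,r]$ such that $i$ makes none
of the steps $f+1, \ldots, r$. Then $f = R$ or $i$ makes step $f$, and so $i$ certifies every
step $\ell \leq f$. For a given $\ell$, only the player $k \equiv \ell \pmod n$ can have rank
at least $\ell$ and fail to certify step $\ell$. By $2$-connectivity, each $j \neq i$ is reached
from $i$ by a simple path on which $k$ is not an inner vertex. Induction on $\ell$ gives
$r_j \geq f$.

For the upper bound, let $e$ be the least integer such that $e > f$ and $e \equiv i \pmod n$.
Then $e \leq f + n$. If $e > T$, all ranks are less than $e$. Otherwise consider the point
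$(t, q^{e-1}_{-i})$. Player $i$ does not certify step $e$ there, because either $r < e$ or the
exception applies. The other players have rank $e-1$. Since $e > R$, nobody accepts step $e$,
and (\ref{e-tar}) gives $a \leq (t, q^{e-1}_{-i})$. This proves (\ref{e-rank}) in both cases.

By (\ref{e-close}) and (\ref{e-rank}), $|a_j - p_j^f| \leq 2n/K$ for $j \neq i$. The offer $t$
lies between $q_i^r$ and $q_i^{r+1}$, or equals $q_i^T$ if $r = T$. So
$|t - p_i^f| \leq (n+2)/K \leq 2n/K$. Using (\ref{e-path}) and then (\ref{e-close}), we get
$$u_i(a) \leq u_i(p^f) + \omega(2n/K) \leq u_i(p^R) + 3\omega(2n/K)
\leq u_i(q^R) + 4\omega(2n/K).$$
Proposition \ref{p1} completes the proof.
\qed

\section{Bargaining with indivisible items or partial observation may fail to be NS}
\label{s5}

In the next three propositions $n \geq 3$. We use only constant deviations, which are allowed in
every network, and write $o = g(x)$.

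\begin{proposition}
\label{p6}
For every network $H$ and every $m \geq 1$, we have $\eps_m(H) \geq \frac{1}{3m}$. In
particular, the game form with $A_1 = \cdots = A_n = Z_m$ is not NS, even for the complete network.
\end{proposition}

\proof.
Put $b_j = 1$ if $a_j > 0$, and $b_j = 0$ otherwise. The {\em pattern} of a player
$i \in \{1,2,3\}$ is the word $b_i b_{i+1} b_{i+2}$, with indices taken cyclically in
$\{1,2,3\}$. His utility is given by the table, and the other players always get $0$.
\begin{center}
\begin{tabular}{c||c|c|c|c|c|c|c|c}
pattern & 000 & 001 & 010 & 011 & 100 & 101 & 110 & 111 \\ \hline
utility & 1 & 0 & 1 & 3 & 2 & 2 & 0 & 2
\end{tabular}
\end{center}
We show that at every profile some player can gain at least $1$.

If exactly one of $o_1, o_2, o_3$ is positive, some player $i$ has pattern $001$.
By Proposition \ref{p1}, $c^i(1) \geq o$, so he can obtain $101$ or $111$. If exactly two are
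positive, some player $i$ has pattern $110$. Since $c^i(0) \leq o$, he can obtain $000$ or $010$.

Suppose that all three are positive. Start at $a = 0$ and, as long as $x_j(a_{-j}) > a_j$ for
some $j$, raise $a_j$ to $x_j(a_{-j})$ for one such $j$. The inequalities $a \leq x(a)$ and
$a \leq o$ are preserved, so the process ends at $o$. Let $i$ be the last of the players $1,2,3$
to leave $0$. Until then the process stays below $c^i(0)$. So he can obtain $011$ instead of $111$.

Suppose finally that $o_1 = o_2 = o_3 = 0$ and that nobody can gain. Then for all
$i \in \{1,2,3\}$ and $t > 0$, the pattern of $i$ at $c^i(t)$ is $110$. In particular,
$c = c^1(1)$ has $c_2 > 0$ and $c_3 = 0$. Since $x_1(c_{-1}) \leq 1 = c_1$, (\ref{e-tar})
gives $c^2(c_2) \leq c$. So the pattern of player $2$ at $c^2(c_2)$ begins with $10$, a
contradiction.

Divided by $3m$, the utilities are $1$-Lipschitz on $Z_m^n$. They extend to $1$-Lipschitz
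functions on the cube by the formula $\min_{z \in Z_m^n} (u_i(z) + \|a - z\|)$.
\qed

In the next two examples, all $A_j$ equal $[0,1]$ or all equal $Z_m$, and
$u_k = -|a_i - a_k|$ for two distinct players $i$ and $k$. The $i$th coordinate of $c^k(t)$ is a
non-decreasing function of $t$, so it has a fixed point. Hence player $k$ can always obtain $0$,
and every $\eps$-NE satisfies
\begin{equation}
\label{e-match}
|o_i - o_k| \leq \eps .
\end{equation}

\begin{proposition}
\label{p7}
If $H$ is not complete, then the $H$-game with divisible goods has no NE for some Lipschitz
utilities, and $\eps_m(H) \geq (\sqrt{m+1} - 1)/(9nm)$.
\end{proposition}

\proof.
Suppose that $k$ does not observe $i$, and let $J = I \setminus \{i,k\}$. Put
$$u_i = |a_i - a_k| + \max_{j \in J} a_j, \qquad u_k = -|a_i - a_k|, \qquad
u_j = -a_j \;\; (j \in J).$$
In an $\eps$-NE we have $o_j \leq \eps$ for $j \in J$. With (\ref{e-match}), this gives
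$u_i(o) \leq 2\eps$. Hence for every $t$, the outcome $c = c^i(t)$ satisfies
$$|t - c_k| \leq 3\eps \quad \mbox{and} \quad c_j \leq 3\eps \;\; (j \in J).$$
Furthermore, $c_k$ is determined by $(c_j)_{j \in J}$. For $\eps = 0$, this makes $c_k$ both
constant and equal to $t$, which is impossible.

On $Z_m$, the vector $(c_j)_{j \in J}$ is non-decreasing in $t$, and $m \sum_{j \in J} c_j$ is
an integer between $0$ and $3n\eps m$. So this vector, and with it $c_k$, takes at most
$3n\eps m + 1$ values. Each value of $c_k$ is within $3\eps$ of at most
$6\eps m + 1 \leq 3n\eps m + 1$ points $t \in Z_m$. Thus $m + 1 \leq (3n\eps m + 1)^2$.
Dividing the utilities by $3$ makes them $1$-Lipschitz and gives the stated bound.
\qed

\begin{proposition}
\label{p8}
If $H$ is not $2$-connected, then there are $1$-Lipschitz utilities for which the $H$-game has no
$\eps$-NE with $\eps < \frac{1}{24}$, either on $[0,1]$ or on any $Z_m$.
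\end{proposition}

\proof.
Take distinct $i,k,p$ such that no directed path from $i$ to $k$ avoids $p$. Let $S$ consist of
$k$ and all players from whom $k$ can be reached avoiding $p$. Then $i, p \not\in S$, and the
players of $S$ observe only players of $S \cup \{p\}$.

Fix the strategies $x_S$ of the players of $S$. Whatever the others do, the part $a_S$ of the
least deal $a$ is the least solution $z$ of the equation $z = x_S(z, a_p)$. Indeed, $a_S$ is a
solution, and after replacing it by the least one we get a point to which (\ref{e-tar}) applies.
So $a_k$ is a function of $a_p$. Consequently, player $p$ can bring about every value of $a_k$
that player $i$ can.

Put $u_i = |a_i - a_k| - a_k$, $u_k = -|a_i - a_k|$, $u_p = a_k$, and let the other utilities be
$0$. Consider an $\eps$-NE. Player $i$ gets $0$ with the constant $0$, so $u_i(o) \geq -\eps$.
With (\ref{e-match}), this gives $o_k \leq 2\eps$. Also $u_i(o) \leq \eps$ by (\ref{e-match}).
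So at $c = c^i(1)$ we have $u_i(c) = 1 - 2c_k \leq 2\eps$. Player $p$ can obtain the utility
$c_k$, whence $c_k \leq o_k + \eps \leq 3\eps$. Thus $1 \leq 8\eps$. Dividing the utilities by
$3$ makes them $1$-Lipschitz.
\qed

\begin{theorem}
\label{t3}
Let $n \geq 3$, let $H$ be a network, and let the least deal be carried out.
\begin{itemize}
\item[(a)] The $H$-game with divisible goods has a NE for all continuous utilities if and only if
$H$ is complete.
\item[(b)] It has an $\eps$-NE for all continuous utilities and all $\eps > 0$ if and only if $H$
is $2$-connected.
\item[(c)] As $m \rightarrow \infty$, the value $\eps_m(H)$ is $\Theta(m^{-1})$ if $H$ is complete,
$\Theta(m^{-1/2})$ if $H$ is $2$-connected but not complete, and $\Theta(1)$ otherwise. The constants
depend only on $n$.
\end{itemize}
\end{theorem}

\proof.
Part (a) follows from Theorem \ref{t1} and Proposition \ref{p7}. Part (b) follows from
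Proposition \ref{p5} with large $K$ and Proposition \ref{p8}. The lower bounds in (c) are
Propositions \ref{p6}, \ref{p7} and \ref{p8}. For the upper bounds, Theorem \ref{t2} gives
$\eps_m(H) \leq 2/m$ if $H$ is complete. Proposition \ref{p5} gives
$\eps_m(H) \leq 8n/\lfloor \sqrt m \rfloor$ if $H$ is $2$-connected and $m \geq n^2$.
Finally, $\eps_m(H) \leq 1$ for every $H$.
\qed

\begin{remark}
It is essential in Theorem \ref{t1} that the offers of a player are linearly ordered. Let two
players offer bundles $a, b \in [0,1]^2$, ordered coordinatewise, and consider the disjoint closed sets
\begin{align*}
W_1 &= \{a = (1,0),\, b_1 \leq \tfrac23\} \cup \{a = (0,1),\, b_2 \leq \tfrac23\}
\cup \{a = (1,1),\, b_1, b_2 \geq \tfrac23\}, \\
W_2 &= \{b = (1,0),\, a_1 \geq \tfrac13\} \cup \{b = (0,1),\, a_2 \geq \tfrac13\}
\cup \{b = (0,0),\, a_1, a_2 \leq \tfrac13\}.
\end{align*}
The graph of every non-decreasing mapping $a \mapsto b$ meets $W_1$, and that of every
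non-decreasing mapping $b \mapsto a$ meets $W_2$. Take a continuous $u_1 = -u_2$ equal to $1$ on
$W_1$ and to $-1$ on $W_2$. Each player can obtain $1$ by a constant deviation, so there is no NE.
For finite posets, the corresponding duality question was settled in algebraic terms by Herzog,
Qureshi and Shikama \cite{HQS16}.
\end{remark}

\end{document}
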